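# Exact Contraction Rates for the Predictive Distribution of a Bayesian Nonparametric Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian nonparametric ensemble (BNE) of Liu, Paisley, Kioumourtzoglou and Coull calibrates the conditional distribution function of an ensemble with a constrained Matérn process. Its authors' main theorem gives posterior consistency in $L_2$ at an unspecified rate. We determine the rate, with matching upper and lower bounds, over Hölder classes of positive conditional densities. Besides the usual bias and variance, it contains a third term equal to the prior's effective dimension divided by the sample size. For the Matérn $3/2$ kernel at fixed amplitude this term dominates: with $d$ covariates, the exact rate for smooth truths is $n^{-1/(d+2)}$. We characterize the kernels that can be scaled to the minimax rate $n^{-\beta/(2\beta+d)}$, which is faster than any rate obtainable from contraction of the density. Selecting the kernel by validation attains this rate for every unknown smoothness $\beta>1$, with no logarithmic loss.

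## 1 Introduction

Decisions based on an ensemble forecast depend on exceedance probabilities and predictive intervals, and therefore on the ensemble's conditional cumulative distribution function (CDF). Liu et al. [1] correct this CDF with a *constrained Gaussian process* (CGP). Their Theorem 1 states that if the true CDF $F^*$ lies in the prior's support, then

$$E^*\Pi_n\big(\|F-F^*\|_2\ge M\epsilon_n\big)\to0$$

for some $\epsilon_n\to0$ and large $M$. The theorem leaves open how fast calibration takes place, whether the speed is optimal, and which kernel to use.

Existing theory does not settle these questions; Supplementary Section A gives a fuller review. Contraction results for constrained Gaussian processes [2] and Bayesian density regression [3–6] rest on prior mass and testing arguments, which control the conditional *density*. For $\beta$-smooth densities with $d$ covariates, this route cannot give a rate faster than $n^{-\beta/(2\beta+d+1)}$. The CDF is easier to estimate, and frequentist methods recover it at the regression rate $n^{-\beta/(2\beta+d)}$ (see [7] for $\beta\le1$). We know of no earlier result that determines the CDF rate of a CGP posterior or shows that it can reach this benchmark.

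We analyze the CDF directly, by coupling the posterior with an explicit Gaussian process. This yields three results. 1) We find the exact worst-case contraction rate for every Matérn smoothness $\nu>1$, every dimension and a polynomial range of amplitudes (Section 3.1). 2) We show that the posterior has a bias which its Gaussian approximation misses, and which sets the rate for the kernel used in [1] (Section 3.2). 3) We identify the kernels that attain the minimax rate and give an adaptive choice among them (Section 3.3).

## 2 The Constrained Gaussian Process Ensemble

We observe independent copies $Z_i=(X_i,Y_i)$, $i\le n$, of a random point of $\mathcal Z=[0,1]^d\times[0,1]$, where $d\ge1$. Put $D=d+1$. The covariate has a density $p$ with $p_0\le p\le1/p_0$ for some $p_0>0$. The outcome has conditional density $f^*$ and conditional CDF $F^*$. The norm $\|\cdot\|_2$ is that of $L_2(\mathcal Z)$. For $R>1$, let $\mathcal F(\beta,R)$ be the set of conditional densities with Hölder norm $\|f\|_{C^\beta(\mathcal Z)}\le R$ and $f\ge1/R$.

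**Calibrating the ensemble with a Matérn process.** Let $\Phi(y|x)$ be the CDF of the uncalibrated ensemble, with continuous density $\phi$. Take a centered Matérn process on $\mathcal Z$ with smoothness $\nu>1$, unit variance and fixed length-scale $l$. Its paths are continuously differentiable. Let $W$ be this process conditioned to vanish on the faces $y=0$ and $y=1$. For an amplitude $\tau=\tau_n$, the prior is the law of

$$F=\Phi+\tau W\quad\text{conditioned on}\quad f:=\partial_yF>0\ \text{ on }\mathcal Z.\tag{1}$$

This is the CGP of [1, eq. (3)] with the CDF constraints imposed exactly. Liu et al. impose them through probit factors; we use exact constraints so that every draw is a distribution. The posterior under the likelihood $\prod_if(Z_i)$ is written $\Pi_n$, or $\Pi_n^\phi$, and the same symbol denotes posterior expectation.

**Outcomes on the real line.** If $\Phi(\cdot|x)$ is a fixed Gaussian CDF, one can apply (1) with $\phi\equiv1$ to the pairs $(X_i,\Phi(Y_i|X_i))$. This gives the form $F=G[\Phi]$ of [1], with $G$ centered at the identity. Our assumptions then concern the conditional density of $\Phi(Y|X)$, and the squared loss becomes $\iint(F-F^*)^2\,d\Phi\,dx$.

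**Model summary.** The prior enters our results through

$$m=\nu+\frac D2,\qquad \lambda=n\tau^2,\qquad J=\lambda^{\frac1{2m}},\qquad N=\lambda^{\frac1{2m-2}},$$

$$\kappa=\frac{N^D}n,\qquad T=J^d\sum_{1\le k\le N}k^{d/m-2}.$$

Informally, $N^D$ is the effective number of parameters of the density. The frequency $J$ is the resolution in $x$ for features that vary slowly in $y$. The quantity $T$ has order $J^d$, $J^d\log N$ or $N^{d-1}$ according as $m>d$, $m=d$ or $m<d$. We assume that for some $a_0>0$,

$$n^{a_0}\le N^D\le n^{1-a_0}.\tag{2}$$

Every fixed amplitude satisfies (2) for large $n$.

## 3 Characterizing the Speed of Calibration

### 3.1 Exact Rate for Aleatoric Uncertainty

The rate has three components:

$$\epsilon_n=\underbrace{J^{-\beta}}_{\text{smoothing bias}}+\underbrace{\sqrt{T/n}}_{\text{noise and spread}}+\underbrace{\kappa}_{\text{pseudo-count bias}}.\tag{3}$$

**Theorem 1 (Exact Posterior Contraction).** *Let $\nu>1$ and $0<\beta<m$, and assume (2).*

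*(i) For every $R>1$ there is a constant $C$ such that*

$$\sup_{f^*\in\mathcal F(\beta,R)}E^*\sup_{\|\phi\|_{C^\beta}\le R}\Pi_n^\phi\|F-F^*\|_2^2\le C\epsilon_n^2 .$$

*(ii) If $R$ is sufficiently large and $\phi\in\mathcal F(\beta,R/2)$, there is $c>0$ such that for all large $n$,*

$$\sup_{f^*\in\mathcal F(\beta,R)}E^*\Pi_n^\phi\big(\|F-F^*\|_2\ge c\,\epsilon_n\big)\ge c .$$

All proofs are in Supplementary Sections B–D. By Markov's inequality, part (i) gives $E^*\Pi_n(\|F-F^*\|_2\ge M_n\epsilon_n)\to0$ for every $M_n\to\infty$, uniformly over the class. Part (ii) shows that no sequence of smaller order has this property.

The supremum over $\phi$ is inside the expectation. Part (i) therefore remains valid when the ensemble weights, residual function and noise scale are fitted on the same data or given a hyperprior, provided $\phi$ stays in a Hölder ball.

### 3.2 Bias from Implicit Pseudo-Counts

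A simple example illustrates the last term in (3). Take a histogram with $H$ equal bins and a flat prior on the bin probabilities. The posterior mean adds one observation to each bin, so its bias at a histogram density $f^*$ is $(1-f^*)H/(n+H)$. This bias is usually dominated by the noise in each bin. However, it accumulates when the density is integrated, while the noise averages out. The next theorem shows that the CGP has a bias of the same order with $H=N^D$.

**Theorem 2 (Pseudo-Count Bias).** *There is a positive, infinitely differentiable density $f^*=f^*(y)$, depending only on $\nu,d,l,p_0$, with the following property. Assume (2), let $\phi\in C^\beta$ with $0<\beta<m$, and suppose $J^{-2\beta}=o(\kappa)$. Then, for some $c>0$ and all large $n$, the posterior predictive CDF $\bar F_n=\Pi_nF$ satisfies*

$$\|E^*\bar F_n-F^*\|_2\ge c\,\kappa .$$

**Corollary 1 (The Matérn $3/2$ Kernel).** *For $\nu=3/2$, fixed $\tau$ and every $\beta>0$, both conclusions of Theorem 1 hold with*

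$$\epsilon_n=n^{-\beta/(d+4)}+n^{-1/(d+2)}.$$

Under this prior the density has smoothness $1/2$ in $d+1$ variables, so the usual small-ball calculation [8] leads to the rate $n^{-1/(2d+4)}$. Once $\beta\ge(d+4)/(d+2)$, the CDF contracts at the square of that rate, and further smoothness of the truth does not help.

### 3.3 Minimax and Adaptive Calibration

No estimator has worst-case root mean squared error of smaller order than $n^{-\beta/(2\beta+d)}$ over $\mathcal F(\beta,R)$ (Section D.4). Theorem 1 tells us when the CGP matches this.

**Corollary 2 (Optimal Kernels).** *Let $\nu>1$ and $0<\beta<m$. Amplitudes satisfying (2) for which the rate (3) has order $n^{-\beta/(2\beta+d)}$ exist if and only if*

$$\nu>\frac{d-1}2\qquad\text{and}\qquad\beta\ge1+\frac{d+1}{m-1}.$$

*They are given by $n\tau^2\asymp n^{2m/(2\beta+d)}$. In particular, the Matérn $5/2$ kernel at fixed amplitude is minimax for $\beta=3$ when $d\le5$.*

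The optimal amplitude depends on $\beta$, but it can be learned. Consider all pairs $(\nu,\tau)$ with

$$\nu\in\{\tfrac32,\tfrac52,\dots\},\quad\nu\le\log n,\qquad\tau\in\{0\}\cup\{2^j:j\in\mathbb Z,\ |j|\le(\log n)^2\},$$

where $\tau=0$ means $F=\Phi$. Compute each posterior on the first half of the sample, which may also be used to fit $\phi$. Score each posterior on the second half by the posterior expectation of the continuous ranked probability score (CRPS),

$$\int_0^1\big(F(t|X_i)-1\{Y_i\le t\}\big)^2dt.$$

Let $\widehat\Pi_n$ be the posterior with the smallest average score.

**Theorem 3 (Adaptive Calibration).** *For every $\beta>1$ and $R>1$, uniformly over $f^*\in\mathcal F(\beta,R)$ and ensembles with $\|\phi\|_{C^\beta}\le R$, for large $n$,*

$$E^*\widehat\Pi_n\|F-F^*\|_2^2\le C\min\Big\{n^{-\frac{2\beta}{2\beta+d}},\ E^*\|\Phi-F^*\|_2^2+\frac{\log\log n}n\Big\}.$$

The selected posterior is thus minimax at every smoothness above one. If the original ensemble is more accurate than that, its accuracy is retained up to a constant factor and a nearly parametric term. The predictive mean $\int_0^1(1-F(y|x))\,dy$ inherits all our upper bounds by the Cauchy–Schwarz inequality.

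## 4 Discussion and Future Work

We have replaced the unspecified rate in the consistency theorem of [1] by an exact one. The Matérn $3/2$ prior calibrates much faster than density-based arguments indicate, but its implicit pseudo-counts keep it from being optimal at fixed amplitude. A smoother or rescaled kernel removes this loss.

Three questions remain open. First, we assume a Hölder density bounded away from zero, which is more than the support condition of [1]. Where the density vanishes, the rate may change. Second, we do not treat soft probit constraints, a hyperprior on the length-scale, or an untruncated Gaussian hyperprior on the ensemble mean. Third, Corollary 2 shows that no prior in our range is minimax for $\beta\le1$, so that case appears to need a different construction.

# Supplementary Material

## A Related Work

**Constrained priors and density regression.** The closest work is [1] and its companion [2], which adapts the concentration function of [8] to CGPs. Constrained deep Gaussian processes are treated in [9]. The adaptive results [3–6] concern density losses.

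**Distribution functions.** Frequentist rates for conditional distributions in weak losses appear in [7, 10, 11]. Model selection by CRPS is studied in [12], and the hold-out step of Theorem 3 is standard. Without covariates, [13] gives root-$n$ posterior limits for the CDF. Posterior bias in linear functionals was found in [14, 15], where it comes from selecting too few basis functions; the bias in Theorem 2 grows with the effective dimension. A different effect, the shift of prior mass away from a constraint boundary, is described in [16].

**Techniques.** Our Gaussian comparison measure is of the kind used in [17]. Bounding a transport distance by a difference of scores is an idea of [19], applied to posterior approximation in [20], and it rests here on displacement convexity [18]. Another transport approach to contraction is developed in [21]. The local sampling inequality below is of a type familiar from scattered data approximation [22]. Our argument must also accommodate a hard constraint and a likelihood whose curvature vanishes at large density values. It does so without any supremum-norm bound on the posterior.

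## B Preliminaries

Constants may depend on $\nu,d,l,p_0,\beta,R,a_0$, and $n$ is large. A quantity is *negligible* if it is smaller than every power of $1/n$. We write $P$ for the law of $Z_1$, $P_n$ for the empirical measure, and $\mathcal Iv(x,y)=\int_0^yv(x,t)\,dt$. Textbook facts on Gaussian measures, concentration and Sobolev spaces can be found in [22, 23].

### B.1 The prior

The reproducing kernel Hilbert space of the Matérn process is $H^m(\mathcal Z)$, with an equivalent norm. Pinning restricts it to the functions that vanish on the two faces. Hence $w=\tau\partial_yW$ has the space

$$\mathbb H=\{v:\ \mathcal Iv\in H^m,\ \mathcal Iv(\cdot,1)=0\},\qquad\|v\|_{\mathbb H}\asymp\tau^{-1}\|\mathcal Iv\|_{H^m}.$$

Define the bilinear forms

$$A(v,r)=P(vr/f^{*2}),\qquad B(v,r)=n^{-1}\langle v,r\rangle_{\mathbb H},\qquad\mathcal E=A+B,$$

and write $A(v)=A(v,v)$, and likewise for $B$ and $\mathcal E$. With $s=m-1>D/2$,

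$$B(v)\asymp\lambda^{-1}\|\mathcal Iv\|_{H^m}^2\gtrsim N^{-2s}\|v\|_{H^s}^2,\qquad\mathcal E(v)\lesssim\lambda B(v).\tag{4}$$

**Approximation.** For $h\in\mathbb H$ put $e=\phi+h-f^*$ and $b^2=\|e\|_\infty^2+B(h)$. There is an $h$ with

$$b\lesssim J^{-\beta}.\tag{5}$$

To see this, extend $f^*-\phi$ to a compactly supported $C^\beta$ function and truncate its Littlewood–Paley series at frequency $J$. The uniform error is $O(J^{-\beta})$. The $H^m$ norm is $O(J^{m-\beta})$, because $\beta<m$. Subtracting the average over $y\in[0,1]$ preserves both bounds, since $f^*-\phi$ has average zero. Finally, $\mathcal I$ is bounded on $H^m$ and $\lambda=J^{2m}$.

**Reduction to finite dimensions.** The function $1-\phi$ is a uniform limit of elements of $\mathbb H$, so it lies in the support of $w$. The log-concave function $t\mapsto\Pr(\min(\phi+w)\ge t)$ is therefore positive at $1/2$ and continuous at $0$. Thus (1) is well defined, and $\Pr(\min(\phi+w)=0)=0$.

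Let $\mathbb H_1\subset\mathbb H_2\subset\cdots$ be finite-dimensional subspaces with dense union. The corresponding partial sums of the orthonormal series of $w$ converge uniformly, almost surely and in all moments. Consequently, the posterior expectations of bounded continuous functionals under the truncated priors converge to those under (1).

We may therefore work with the standard Gaussian prior on a finite-dimensional $\mathbb H_0\subset\mathbb H$. We may also assume that $\mathbb H_0$ contains any prescribed finite set of elements of $\mathbb H$. **All estimates below are uniform in $\mathbb H_0$.**

### B.2 Local norms

Partition $\mathcal Z$ into $\lceil N\rceil^D$ congruent cubes $I$, so that $n|I|\asymp1/\kappa$. Let $\|v\|_I$ and $[v]_I$ be the $H^s$ norm and top-order seminorm of $v|_I$ after rescaling $I$ to the unit cube. Fix $0<\alpha<\min(1,\nu-1)$. By Sobolev embedding, $\|v\|_I$ controls the rescaled $C^\alpha$ norm, and in particular $\sup_I|v|$. Norm equivalence on the unit cube, scaling and (4) give

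$$\|v\|_I\lesssim\frac1{|I|}\int_I|v|+[v]_I,\qquad\sum_I|I|\,[v]_I^2\lesssim B(v).\tag{6}$$

Since $\|v\|_2^2\le\|f^*\|_\infty A(v)/p_0$, it follows that

$$\|v\|_I^2\le C_*\|f^*\|_\infty\,\kappa\cdot n\mathcal E(v),\tag{7}$$

where $C_*$ depends only on $\nu,d,l,p_0$.

### B.3 The Gaussian comparison process

Let $K$ be the reproducing kernel of $\mathbb H_0$ under the inner product $n\mathcal E$, and write $K_z=K(z,\cdot)$. Let $\xi$ be a centered Gaussian element of $\mathbb H_0$ with covariance $K$, independent of the data. Set

$$S=\sum_i\frac{K_{Z_i}}{f^*(Z_i)},\qquad u=S+\xi .$$

Then $\mathcal E(S,r)=P_n(r/f^*)$ for $r\in\mathbb H_0$. Each summand of $S$ is centered, because elements of $\mathbb H$ integrate to zero in $y$. For any linear functional $\ell$, the inequality $A\le\mathcal E$ gives

$$\operatorname{Var}\ell(S)\le\operatorname{Var}\ell(\xi)=\sup\{\ell(v)^2:v\in\mathbb H_0,\ n\mathcal E(v)\le1\}.\tag{8}$$

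From (7) and $n\mathcal E(K_z)=K(z,z)$ we obtain

$$|K(z,z')|+\|K_z\|_I\lesssim\kappa,\qquad\|K_z\|_2^2\lesssim\kappa/n.\tag{9}$$

Divide each $I$ into $L^D$ congruent subcubes, where the constant $L$ is chosen in Lemma 4. Let $\Omega$ be the event that $\|S\|_\infty\le\kappa^{1/4}$ and $\frac12\le P_n(I')/P(I')\le2$ for every subcube $I'$. Let $\mathcal G=\{\|\xi\|_\infty\le\kappa^{1/4}\}$.

**Lemma 1.** *The complements of $\Omega$ and $\mathcal G$ have negligible probability.*

*Proof.* By (2), $\kappa\le n^{-a_0}$. Each subcube has expected count of order $1/\kappa$, so Chernoff's bound handles the counts.

By (9) and Bernstein's inequality, $\Pr(|S(z)|>\kappa^{1/4}/2)\le2e^{-c\kappa^{-1/2}}$. Since $\|S\|_I\lesssim n\kappa$, a union bound over a grid of polynomial size controls $\|S\|_\infty$.

By (7) and (8), $\operatorname{Var}(\xi(z)-\xi(z'))\lesssim\kappa(N|z-z'|)^{2\alpha}$ within a cube. Dudley's bound gives $E\sup_I|\xi|\lesssim\sqrt\kappa$. Gaussian concentration and a union bound over the cubes finish the proof. ∎

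For a bounded, possibly random, function $a$, define

$$t_I(a)=|I|^{-1}\sup_{\|v\|_I\le1}\big|(P_n-P)(av1_I/f^{*2})\big|,$$

where $P$ integrates over the argument of the function only. On $\Omega$ we have $t_I(a)\lesssim\|a\|_\infty$. Put

$$\Xi=E_\xi\Big[P_nu^4+\sum_I|I|\,t_I(u)^2\Big].$$

**Lemma 2.** *We have $E^*\Xi\lesssim\kappa^2$. For deterministic $a$, $E^*t_I(a)^2\lesssim\kappa\|a\|_\infty^2$.*

*Proof.* Given $Z_1$, the variable $u(Z_1)$ is the sum of three parts: a term of size $O(\kappa)$, a Gaussian of variance $O(\kappa)$, and a sum of $n-1$ independent centered terms, each of size $O(\kappa)$ and variance $O(\kappa/n)$. Hence $Eu(Z_1)^4\lesssim\kappa^2$.

Let $\Delta_z$ be the functional $v\mapsto1_I(z)v(z)/(n|I|f^*(z)^2)$ in the Hilbert space dual to $\|\cdot\|_I$. Then $\|\Delta_z\|\lesssim\kappa1_I(z)$, and

$$t_I(a)=\Big\|\sum_i\{a(Z_i)\Delta_{Z_i}-P(a\Delta)\}\Big\|.$$

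If $a$ is independent of the data, this gives

$$Et_I(a)^2\lesssim n|I|\kappa^2\sup_zEa(z)^2\asymp\kappa\sup_zEa(z)^2.$$

This proves the second claim, and also $Et_I(\xi)^2\lesssim\kappa^2$.

For $a=S$, the sum is $\sum_{i,j}\Gamma(Z_i,Z_j)$, where

$$\Gamma(z,z')=\{K(z,z')\Delta_z-P(K_{z'}\Delta)\}/f^*(z').$$

This kernel has mean zero in each argument. By orthogonality and (9),

$$E\Big\|\sum_{i\ne j}\Gamma(Z_i,Z_j)\Big\|^2\le2n^2E\|\Gamma(Z_1,Z_2)\|^2\lesssim n^2\cdot\kappa^2|I|\cdot\frac\kappa n\asymp\kappa^2 .$$

The diagonal sum equals $\sum_iK(Z_i,Z_i)\Delta_{Z_i}/f^*(Z_i)-P(S\Delta)$. Its norm is at most a constant times $\kappa^2nP_n(I)+\kappa\int_I|S|$, which has second moment $O(\kappa^2)$. ∎

**Lemma 3.** *We have $E^*\|\mathcal IS\|_2^2\le E\|\mathcal I\xi\|_2^2\lesssim T/n$. If $\mathbb H_0$ contains a suitable finite set, then also $E\|\mathcal I\xi\|_2\gtrsim\sqrt{T/n}$.*

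*Proof.* The first inequality follows from (8).

The embedding $H^m([0,1]^d)\subset L_2$ has singular values of order $j^{-m/d}$. Let $(\chi_j)$ be the associated orthonormal basis of $L_2$. For $v\in\mathbb H$, let $c_{jk}(v)$ be the coefficients of $\mathcal Iv$ in the basis $\chi_j(x)\sqrt2\sin(\pi ky)$. Since $\mathcal Iv$ vanishes on both faces, $\|v\|_2^2=\sum\pi^2k^2c_{jk}^2$. Moreover,

$$\|\mathcal Iv\|_{H^m}^2\gtrsim\int\|\mathcal Iv(\cdot,y)\|_{H^m}^2\,dy\gtrsim\sum j^{2m/d}c_{jk}^2 .$$

By (4) and (8), for each $k$,

$$\sum_jEc_{jk}(\xi)^2\lesssim\frac1n\sum_j\frac1{k^2+j^{2m/d}/\lambda}\lesssim\frac{J^dk^{d/m-2}}n .$$

Sum this over $k\le N$. The terms with $k>N$ contribute at most $N^{-2}E\|\xi\|_2^2\lesssim N^{d-1}/n$. This is $O(T/n)$, because $J=N^{1-1/m}$.

For the lower bound, use the orthonormal functions

$$\vartheta=2^{D/2}\sin(\pi ky)\prod_{i\le d}\sin(\pi j_ix_i),\qquad1\le k\le N,\quad1\le j_i\le Jk^{1/m},$$

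and include their $y$-derivatives in $\mathbb H_0$. As $k\le Jk^{1/m}$, we have $\|\vartheta\|_{H^m}\lesssim J^mk$, and so $\mathcal E(\partial_y\vartheta)\lesssim k^2$. By (8), $\operatorname{Var}\langle\mathcal I\xi,\vartheta\rangle\gtrsim1/(nk^2)$. Summing gives $E\|\mathcal I\xi\|_2^2\gtrsim T/n$. The claim follows from the equivalence of moments of Gaussian norms. ∎

### B.4 A cost with linear growth

For $t\ge0$ let $\psi(t)=t^2/(1+t)$. This function is convex and increasing. It satisfies $\psi(t)\le t^2$, $\psi(Ct)\le C^2\psi(t)$ for $C\ge1$, and $\psi(t+t')\le2\psi(t)+2\psi(t')$. Treating $t\le1$ and $t>1$ separately gives

$$at\le\eta\,\psi(t)+a^2/\eta\qquad\text{whenever }0\le a\le\eta/2.\tag{10}$$

Define $\mathcal D(v)=P_n\psi(|v|)+B(v)$.

**Lemma 4.** *On $\Omega$, every $v\in\mathbb H$ satisfies $\sum_I|I|\psi(\|v\|_I)\lesssim\mathcal D(v)$. If $v$ is also a difference of two conditional densities, then $\|\mathcal Iv\|_2^2\lesssim\mathcal D(v)$.*

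*Proof.* Let $\bar v_I=P_n(|v|1_I)/P_n(I)$. Compare the value of $|v|$ at any point with its empirical average over the subcube containing that point. On $\Omega$ this gives

$$\sup_I|v|\le CL^D\bar v_I+CL^{-\alpha}\|v\|_I,$$

with $C$ independent of $L$. Insert this in (6), and fix $L$ large enough to absorb the last term. Then $\|v\|_I\lesssim\bar v_I+[v]_I$, so $\psi(\|v\|_I)\lesssim\psi(\bar v_I)+[v]_I^2$. Jensen's inequality, $P_n(I)\asymp|I|$ and (6) give the first claim.

For the second, $t(x)=\int|v(x,y)|\,dy$ is at most $2$. Hence

$$|\mathcal Iv(x,y)|^2\le t(x)^2\le3\psi(t(x))\le3\int\psi(|v(x,y')|)\,dy'.$$

Integrate, and apply the first claim. ∎

## C Coupling the Posterior with the Gaussian Process

We use the following theorem of McCann [18]. Let $(w,w')$ be the optimal coupling, for quadratic cost, of two compactly supported probability densities on a Euclidean space. Then $w_t=(1-t)w+tw'$ has a density $\varrho_t$, and $H(t)=\int\varrho_t\log\varrho_t$ is convex on $[0,1]$.

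**Lemma 5.** *Let $\mu\propto e^{-V}$ have a bounded, compactly supported density. Let $Q\propto e^{-U}$ be Gaussian, and let $\mathcal G$ be a bounded set with $Q(\mathcal G)>0$. Couple $w\sim\mu$ and $w'\sim Q(\cdot\,|\,\mathcal G)$ optimally. For $0<\theta<1$ and any vector $q$,*

$$E[V(w_\theta+\theta q)-V(w)]+E[U(w_{1-\theta})-U(w')]\ge\log Q(\mathcal G).$$

*Proof.* Normalize $e^{-V}$ and $e^{-U}$ to be probability densities. Relative entropy is nonnegative and $H$ is unchanged by translation. Hence $H(\theta)\ge-EV(w_\theta+\theta q)$ and $H(1-\theta)\ge-EU(w_{1-\theta})$. Convexity gives

$$H(\theta)+H(1-\theta)\le H(0)+H(1)=-EV(w)-EU(w')-\log Q(\mathcal G).$$

Combine the three inequalities. ∎

Fix data in $\Omega$, and fix $h\in\mathbb H_0$ satisfying (5). The posterior of $w=f-\phi$ has potential

$$V(w)=-nP_n\log(\phi+w)+\tfrac n2B(w)$$

on the convex set $\{\min(\phi+w)>0\}$, and $V=\infty$ elsewhere. This set is bounded in $\mathbb H_0$, since $\int|w|\le2$ on it. Let $Q$ be the law of $h+S+\xi$ given the data, so that $U(w)=\frac n2\mathcal E(w-h-S)$.

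Couple the posterior with $Q$ conditioned on the event $\mathcal G$, as in Lemma 5. In the rest of this section, $E$ denotes expectation under this coupling. Write

$$g=\phi+h+u=f^*+e+u,\qquad v=f-g .$$

For large $n$, $g$ is a conditional density with $f^*/2\le g\le2f^*$. Define

$$\rho=\frac1g-\frac1{f^*}+\frac u{f^{*2}}=-\frac e{f^{*2}}+\frac{(e+u)^2}{f^{*2}g},$$

$$\mathcal R(r)=P_n(\rho r)-(P_n-P)(ur/f^{*2})-B(h,r).$$

We have $|\rho|\lesssim|e|+u^2$. The middle term of $\mathcal R(r)$ is at most $\sum_I|I|t_I(u)\|r\|_I$ in absolute value. Both $\|\rho\|_\infty$ and $\max_It_I(u)$ tend to zero uniformly. So (10) and Lemma 4 give, for each fixed $\eta>0$, large $n$ and all $r\in\mathbb H_0$,

$$|\mathcal R(r)|\le C\eta\,\mathcal D(r)+\frac C\eta\Big(b^2+P_nu^4+\sum_I|I|t_I(u)^2\Big),\tag{11}$$

with $C$ independent of $\eta$.

**Proposition 1.** *Let $\theta=1/(n\lambda)$, and let $q\in\mathbb H_0$ be deterministic with $\|q\|_\infty\le\min f^*/4$. Put $\tilde v=(1-\theta)v+\theta q$, $\tilde f=g+\tilde v$ and $r=\tilde v-q$. On $\Omega$,*

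$$E\Big[P_n\frac{\tilde v\,r}{g\tilde f}+B(\tilde v,r)\Big]\le E\mathcal R(r)+\frac CnEB(v)+\kappa^2,\tag{12}$$

*and*

$$E\mathcal D(v)+E\|\mathcal Iv\|_2^2\lesssim b^2+\Xi+\kappa^2.\tag{13}$$

*Proof.* We have $\tilde f=(1-\theta)f+\theta(g+q)\ge\theta f^*/4$, so all the expectations are finite. Also $r=(1-\theta)(v-q)$ and $\tilde f-f=-\theta r/(1-\theta)$.

By convexity of $V$, the first increment in Lemma 5 is at most

$$\nabla V(\tilde f-\phi)\cdot(\tilde f-f)=\frac{n\theta}{1-\theta}\big[P_n(r/\tilde f)-B(h+u+\tilde v,r)\big].$$

The second increment equals $n\theta\mathcal E(\xi,v)+\frac n2\theta^2\mathcal E(v)$. The event $\mathcal G$ is symmetric, so $E\xi=0$, and therefore $E\mathcal E(\xi,v)=E\mathcal E(\xi,r)/(1-\theta)$. Moreover,

$$\mathcal E(\xi,r)=A(u,r)+B(u,r)-P_n(r/f^*).$$

Divide the inequality of Lemma 5 by $n\theta/(1-\theta)$ to get

$$E\Big[P_n\Big\{r\Big(\frac1{\tilde f}-\frac1{f^*}\Big)\Big\}+A(u,r)-B(h+\tilde v,r)+\frac\theta2\mathcal E(v)\Big]\ge\lambda\log Q(\mathcal G).$$

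The right side is negligible by Lemma 1 and (2). By (4), $\theta\mathcal E(v)\lesssim B(v)/n$. Substituting the identity

$$\frac1{\tilde f}-\frac1{f^*}=-\frac{\tilde v}{g\tilde f}-\frac u{f^{*2}}+\rho$$

gives (12).

Now take $q=0$, so that $r=\tilde v=(1-\theta)v$. Since $0<g\tilde f\lesssim1+|v|$, the left side of (12) is at least $cE\mathcal D(v)$. Apply (11) with small $\eta$, and absorb the terms in $\mathcal D(v)$ and $B(v)$. Conditioning on $\mathcal G$ at most doubles the expectation of a nonnegative variable, so the remaining terms are $O(b^2+\Xi+\kappa^2)$. Lemma 4 then gives (13). ∎

## D Proofs of the Main Results

Choose the optimal coupling measurably in the data, and write $\mathbb E=E^*[1_\Omega E(\cdot)]$. By Lemma 2 and (13),

$$\mathbb E\mathcal D(v)+\mathbb E\|\mathcal Iv\|_2^2\lesssim b^2+\kappa^2 .\tag{14}$$

Consider a function of the data and $\xi$ whose second moment grows at most polynomially in $n$. By Lemma 1 and the Cauchy–Schwarz inequality, its $\mathbb E$-expectation differs negligibly from its unrestricted expectation. Likewise, $\Omega^c$ contributes negligibly to the expectation of a bounded posterior functional.

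### D.1 Proof of Theorem 1(i)

We have $F-F^*=\mathcal Iv+\mathcal Ie+\mathcal Iu$, and the loss is at most one. By (5) and (13), the truncated posterior satisfies

$$\Pi_n^\phi\|F-F^*\|_2^2\le C(J^{-2\beta}+\Upsilon),\qquad\Upsilon=\Xi+\kappa^2+E_\xi\|\mathcal Iu\|_2^2+1_{\Omega^c}.$$

The variable $\Upsilon$ does not depend on $\phi$. By Lemmas 1–3, $E^*\Upsilon\lesssim\kappa^2+T/n$.

Fix one increasing sequence $\mathbb H_i$ with dense union, and let $\Upsilon_i$ be the corresponding variables. For each $\phi$, the projection of its approximant $h$ on $\mathbb H_i$ satisfies (5) for large $i$, with twice the constant. The full posterior therefore obeys the bound $C(J^{-2\beta}+\liminf_i\Upsilon_i)$, simultaneously for all $\phi$. Fatou's lemma completes the proof. ∎

### D.2 Proof of Theorem 2

Let $f^*=f^*(y)$ be a smooth positive density, and let $\zeta=\zeta(y)$ be smooth with $\int\zeta f^*dy=0$. In Steps 1 and 2, constants may depend on these functions. Put $\sigma^2(z)=\operatorname{Var}S(z)$, and choose $h$ as in (5). We first prove

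$$\mathbb E\int\zeta(f-f^*)p\ \ge\ \int\frac{\zeta\sigma^2p}{f^*}-o(\kappa),\tag{15}$$

where the integrals are over $\mathcal Z$.

**Step 1: an approximate score inequality.** Take $q=c_1f^*\zeta\in\mathbb H$, with $c_1>0$ small enough for Proposition 1, and include $q$ and $h$ in $\mathbb H_0$. We have $b^2=o(\kappa)$ and $B(q)\lesssim J^{-2m}=o(\kappa)$. By (14), (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\mathcal D(\tilde v)+\mathbb E|\mathcal R(\tilde v)|+\mathbb E|B(\tilde v,q)|+|B(h,q)|=o(\kappa).$$

Since $|q|\le g$,

$$\frac{\tilde v\,r}{g\tilde f}=\Big(1+\frac qg\Big)\frac{\tilde v^2}{g\tilde f}-\frac{q\tilde v}{g^2}\ge-\frac{q\tilde v}{g^2}.$$

Thus (12) yields

$$\mathbb EP_n(q\tilde v/g^2)\ge\mathbb E\mathcal R(q)-o(\kappa).$$

The difference between $P_n(q\tilde v/g^2)$ and $P(q\tilde v/f^{*2})$ is bounded in absolute value by

$$CP_n\{(|e|+|u|)|\tilde v|\}+\sum_I|I|\,t_I(q)\|\tilde v\|_I .$$

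The multipliers $|e|+|u|$ and $t_I(q)$ are bounded, and their mean squares are $O(\kappa)$ by Lemma 2. By (10) and Lemma 4, the expectation of this bound is $O(\eta\,\mathbb E\mathcal D(\tilde v)+\kappa/\eta)$, uniformly over large $\eta$. Letting $\eta\to\infty$ slowly makes it $o(\kappa)$.

Finally, $P(q\tilde v/f^{*2})=c_1\int\zeta vp+O(\theta)$, and $\theta=o(\kappa)$. Hence

$$c_1\mathbb E\int\zeta vp\ge\mathbb E\mathcal R(q)-o(\kappa).\tag{16}$$

**Step 2: the mean of the remainder.** We have

$$\rho=-\frac e{f^{*2}}+\frac{u^2}{f^{*3}}+O(e^2+|eu|+|u|^3).$$

By Lemma 2, the last term contributes $O(b^2+b\sqrt\kappa+\kappa^{3/2})=o(\kappa)$ to $\mathbb E\mathcal R(q)$. For the other terms we may use unrestricted expectations. Given $Z_1=z$, the variable $u(Z_1)$ has mean $K(z,z)/f^*(z)$ and variance $K(z,z)+(1-1/n)\sigma^2(z)$. Also $Eu(z)=0$ for fixed $z$. Therefore

$$EP_n\frac{qu^2}{f^{*3}}=P\frac{q\,\{K(z,z)+\sigma^2\}}{f^{*3}}+o(\kappa),\qquad E(P_n-P)\frac{qu}{f^{*2}}=P\frac{q\,K(z,z)}{f^{*3}} .$$

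The terms in $K(z,z)$ cancel, which leaves

$$\mathbb E\mathcal R(q)=-c_1\int\zeta ep+c_1\int\frac{\zeta\sigma^2p}{f^*}+o(\kappa).$$

Insert this in (16). Since $f-f^*=v+e+u$ and $\mathbb E\int\zeta up$ is negligible, (15) follows.

**Step 3: choice of the truth.** Fix a smooth probability density $\chi$ with compact support in $(0,1)$. For $M\ge2$ set

$$f^*(y)=\tfrac12\{1+M\chi(My)\},\qquad\zeta(y)=1-c_M\chi(My),$$

where $c_M^{-1}=\int\chi(My)f^*dy\ge\frac12\int\chi^2\ge\frac12$. Then $\int\zeta f^*dy=0$. In this step, constants do not depend on $M$.

By (7) and (8), $\sigma^2\le CM\kappa$. The function $\chi(My)/f^*(y)$ is at most $2/M$ and vanishes for $y>1/M$. Hence

$$c_M\int\frac{\chi(My)\sigma^2p}{f^*}\le\frac{C\kappa}M.$$

Next, let $a_j$ be the eigenvalues of $A$ relative to $\mathcal E$ on $\mathbb H_0$. In an $\mathcal E$-orthonormal eigenbasis, the $j$th coefficient of $S$ has variance $a_j/n$. Thus

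$$\int\frac{\sigma^2p}{f^*}=E^*A(S)=\frac1n\sum_ja_j^2 .$$

Place a rescaled copy of a fixed smooth bump inside each cube $I\subset\{y\ge1/2\}$, and include the $y$-derivatives of these bumps in $\mathbb H_0$. They span a space of dimension at least $cN^D$. For $r$ in this space, disjointness of the supports gives $\|r\|_2\asymp N\|\mathcal Ir\|_2$. It also gives $\|\mathcal Ir\|_{H^m}\lesssim N^m\|\mathcal Ir\|_2$, first for integer orders and then by interpolation.

Since $f^*=1/2$ on these cubes, (4) yields $B(r)\lesssim\|r\|_2^2\lesssim A(r)$. By the min–max principle, at least $cN^D$ of the $a_j$ exceed a positive constant. Consequently,

$$\int\frac{\zeta\sigma^2p}{f^*}\ge\Big(c-\frac CM\Big)\kappa .$$

Fix $M$ large enough that the bracket is positive. Then (15) gives $E^*\Pi_n\int\zeta(f-f^*)p\ge c'\kappa$, and this passes to the full prior by Section B.1. Integration by parts in $y$ rewrites the left side as $-\int\zeta'(E^*\bar F_n-F^*)p$. The Cauchy–Schwarz inequality proves the theorem. ∎

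### D.3 Proof of Theorem 1(ii)

Let $\ell_n=\sup_{f^*\in\mathcal F(\beta,R)}E^*\Pi_n\|F-F^*\|_2$. By part (i) and the Paley–Zygmund inequality, it suffices to show $\ell_n\gtrsim\epsilon_n$. The bounds below pass to the full prior by Section B.1.

**Posterior spread.** Take $f^*=\phi$ and $h=0$, so that $b=0$. By symmetry of $\xi$, $E\|\mathcal IS+\mathcal I\xi\|_2\ge E\|\mathcal I\xi\|_2$. Lemma 3 and (14) give

$$\ell_n\ge c\sqrt{T/n}-C\kappa .$$

**Smoothing bias.** For a constant $\Lambda\ge1$ let $j=\lceil\Lambda J\rceil$, and take

$$f^*=\phi+c_2j^{-\beta}\cos(\pi jx_1)\cos(\pi y),\qquad h=0 .$$

For small $c_2$, independent of $\Lambda$, this truth lies in $\mathcal F(\beta,R)$, and $b=c_2j^{-\beta}$. Let $\vartheta=\chi(x_1)\cos(\pi jx_1)\sin(\pi y)$. We bound the three parts of $\mathbb E\langle F-F^*,\vartheta\rangle$.

First, $\langle\mathcal Ie,\vartheta\rangle/b\to-1/(4\pi)$. Second, $\mathbb E\langle\mathcal Iu,\vartheta\rangle$ is negligible. Third, repeated integration by parts in $x_1$ and interpolation between integer orders give

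$$|\langle\mathcal Iv,\vartheta\rangle|\lesssim j^{-m}\|\mathcal Iv\|_{H^m}\lesssim\Lambda^{-m}\sqrt{B(v)} .$$

By (14), $|\mathbb E\langle F-F^*,\vartheta\rangle|\ge b/15-C\Lambda^{-m}(b+\kappa)$ for large $n$, with $C$ independent of $\Lambda$. Fixing $\Lambda$ large gives

$$\ell_n\ge cJ^{-\beta}-C\kappa .$$

**Combining the bounds.** The two bounds prove $\ell_n\gtrsim\epsilon_n$ whenever $\kappa\le c_3(J^{-\beta}+\sqrt{T/n})$, for a small constant $c_3$. Along the remaining values of $n$, we have $\epsilon_n\asymp\kappa$ and $J^{-2\beta}\lesssim\kappa^2=o(\kappa)$. For large $R$, the truth of Theorem 2 belongs to $\mathcal F(\beta,R)$. That theorem, applied along these values of $n$, gives $\ell_n\gtrsim\kappa$. ∎

### D.4 Proofs of the corollaries

**Corollary 1.** Here $m=2+d/2$, $J\asymp n^{1/(d+4)}$, $N\asymp n^{1/(d+2)}$ and $\kappa\asymp n^{-1/(d+2)}$. Also

$$T/n\lesssim n^{-4/(d+4)}\log n+n^{-3/(d+2)}=o(\kappa^2).$$

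This proves the claim for $\beta<m$. For $\beta\ge m$, apply Theorems 1(i) and 2 with smoothness $2$, and then the Paley–Zygmund inequality. ∎

**The minimax benchmark.** This is the classical argument. Take $f=1+r(x)\cos(\pi y)$, where $r$ is a signed sum of disjoint smooth bumps on a grid of mesh of order $n^{-1/(2\beta+d)}$, each of height $cn^{-\beta/(2\beta+d)}$. For small $c$, these densities lie in $\mathcal F(\beta,R)$. Changing one sign changes the law of the sample by $O(c^2)$ in Kullback–Leibler divergence. Since $\|F-F'\|_2^2=\|r-r'\|_2^2/(2\pi^2)$, Assouad's lemma gives a minimax squared risk of order at least $n^{-2\beta/(2\beta+d)}$.

**Corollary 2.** Since $T\ge J^d$, the relation $\epsilon_n\asymp n^{-\beta/(2\beta+d)}$ holds exactly when

$$J\asymp n^{1/(2\beta+d)},\qquad T\asymp J^d,\qquad\kappa\lesssim J^{-\beta}.$$

As $N\to\infty$, the second condition is equivalent to $m>d$, that is, to $\nu>(d-1)/2$. Put $\gamma=1+D/(m-1)$, so that $N^D=J^{d+\gamma}$. Under the first condition, $\kappa\asymp J^{\gamma-2\beta}$. The third condition is then equivalent to $\beta\ge\gamma$, and in that case (2) holds.

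For $\nu=5/2$ and fixed $\tau$, we have $J\asymp n^{1/(6+d)}$ and $\gamma<3<m$. The condition $m>d$ reads $d\le5$. ∎

### D.5 Proof of Theorem 3

Condition on the first half of the sample. For a candidate posterior $\Pi^j$, let $\mathcal L_j(z)$ be its expected CRPS at $z$ minus the CRPS of $F^*$:

$$\mathcal L_j(x,y)=\Pi^j\int_0^1(F-F^*)(t|x)\,\big\{(F+F^*)(t|x)-2\cdot1\{y\le t\}\big\}\,dt .$$

Then $|\mathcal L_j|\le1$, and

$$P\mathcal L_j=r_j:=\Pi^j\int(F-F^*)^2p,\qquad P\mathcal L_j^2\le4r_j .$$

There are $O((\log n)^3)$ candidates. By Bernstein's inequality, with probability at least $1-2e^{-t}$, the validation average of every $\mathcal L_j$ is within $r_j/2+C(\log\log n+t)/n$ of $r_j$. On this event the selected candidate $\hat\jmath$ satisfies

$$r_{\hat\jmath}\le3\min_jr_j+4C(\log\log n+t)/n.$$

Integrating over $t$ and then over the first half of the sample gives

$$E^*r_{\hat\jmath}\le3\min_jE^*r_j+C\frac{\log\log n}n .$$

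Since $p$ is bounded above and below, $r_j\asymp\Pi^j\|F-F^*\|_2^2$. The candidate $\tau=0$ gives the second bound of the theorem.

For the first bound, fix a half-integer $\nu$ so large that $m>\max(\beta,d)$ and $1+D/(m-1)\le\beta$. This is possible because $\beta>1$. For large $n$, the grid contains this $\nu$ together with an amplitude satisfying $n\tau^2\asymp n^{2m/(2\beta+d)}$. Theorem 1(i), which allows $\phi$ to depend on the data, and Corollary 2 give $E^*r_j\lesssim n^{-2\beta/(2\beta+d)}$ for that candidate. The term $\log\log n/n$ is of smaller order. ∎
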